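\documentclass[final,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{frontmatter}

\title{Who Gains from the Lag?\\
A Payoff Law for Zero-Sum Competition with Weak Entropic Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When implementation lags keep two adaptive competitors oscillating, which of
them profits? We study replicator dynamics with entropic exploration in any
zero-sum matrix game whose equilibrium is unique and not pure. Suppose that each
side deploys its intended portfolio through a first-order filter and that the
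total exploration rate $\eps$ is small. For almost every initial state, the
long-run payoff of a side exceeds its equilibrium payoff by $s+o(1)$ times a
mean duality gap. Here $s$ is its share of the exploration minus its share of
the total mean lag. The gap is at least of order $\eps^{2/3}$, and at least of
order $\eps^{1/2}$ in generic games. With equal and sufficiently weak
exploration, the faster implementer therefore wins, whatever the two selection
rates. For solutions that do not stay near equilibrium, the law extends with a
controlled error to hard lags and release periods that are short on the time
scale of selection. Some such restriction is necessary: with long periods,
either side can win at equal mean lags. For completely mixed equilibria, a
companion law holds without exploration.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A competitor can be quick in two ways. It can respond strongly to evidence when
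it revises its plans, or it can put revised plans into use with little delay.
Omelchenko \cite{omelchenko} separates these capacities in a two-population
replicator--mutator model with intended and deployed portfolios. He locates the
interaction gain at which the mixed equilibrium loses stability. He also shows
that continuous and periodic deployment with a common mean lag give different
boundaries.

That analysis is local, and it expressly leaves competitive success aside. A
stability boundary is shared by both sides and says little about who benefits
once it is crossed. When exploration is weak, the relevant motion is also far
from equilibrium and need not be periodic. We ask whether the winner can
nevertheless be read from the timing parameters.

Our main result is a \emph{payoff law}. Let $d_X,d_Y$ be the mean lags of the
two populations, $\mu_X,\mu_Y$ their exploration rates, and $v$ the value of a
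zero-sum game $A$ with a unique equilibrium that is not pure. For continuous
deployment without hard lags, and for almost every initial state,
\begin{equation}
\av{x^\top Ay}-v
=\left(\frac{\mu_X}{\mu_X+\mu_Y}-\frac{d_X}{d_X+d_Y}+o(1)\right)\av{\Gamma}
\label{eq:intro-law}
\end{equation}
as the exploration rates tend to zero in a fixed ratio. Brackets denote long-run
averages. The factor $\Gamma$ is the duality gap of the portfolios that the two
sides remember, and we bound it from below. The coefficient involves neither the
payoff matrix nor the selection rates. With equal and sufficiently weak
exploration, a population that revises sluggishly but deploys sooner thus beats
one that revises aggressively but deploys later.

Hard lags and periodic releases enter \eqref{eq:intro-law} through the mean lag,
provided that they are short on the time scale of selection. The coefficient
then carries an error proportional to their length, and the law applies to every
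solution that does not stay near equilibrium. For long release periods it can
fail, already in matching pennies.

We use entropic exploration, the form that arises when past payoffs are
discounted \cite{sato}. At the barycenter it has the same linearization as the
uniform mutation of \cite{omelchenko}, but the two differ globally, and we do
not claim \eqref{eq:intro-law} for uniform mutation. Without exploration the two
models coincide. Theorem~\ref{thm:pure} treats that case for completely mixed
equilibria.

In the absence of lags there is little to decide. Zero-sum replicator dynamics
earn the value on average \cite{hofbauersigmund}, and entropic exploration makes
them converge \cite{leonardos}. Discrete updating drives multiplicative weights
toward the boundary \cite{bailey2018}, and fixed-step gradient descent has
square-root regret in $2\times2$ zero-sum games \cite{bailey2019}. Recent work
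on delayed feedback designs algorithms with convergence or regret guarantees
\cite{fujimoto,esposito}. Such guarantees do not identify the side that comes
out ahead.

Payoffs along nonconvergent trajectories have been compared with equilibrium
payoffs for fictitious play \cite{ostrovski}. An informed optimizer can extract
a surplus from a discrete-time learner \cite{assos,su}, whereas here neither
side knows the rule used by the other. The value of adapting faster or more
slowly has been studied in mutualisms \cite{bergstrom} and in pricing
\cite{ashkenazi}. We know of no earlier result that determines the winner from
the lags in zero-sum games of arbitrary size.

The proof borrows two ideas. Averages of replicator trajectories follow the
best-response dynamics \cite{hsv}, along which the duality gap decays
\cite{harris}. The Hamiltonian form of zero-sum dynamics \cite{hofbauer1996}
suggests a version of the classical virial identity. To these we add an estimate
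that divides the losses from late deployment in proportion to the mean lags, and
an escape estimate showing that these losses dominate the error terms.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:law} states the
law, and Section~\ref{sec:balances} derives it from two propositions.
Section~\ref{sec:example} treats long release periods, and
Section~\ref{sec:disc} discusses the scope. The appendices contain the remaining
proofs.

\section{Model and implementation rules}
\label{sec:model}

Population $X$ has an intended portfolio $p\in\Delta_m$ and a deployed portfolio
$x\in\Delta_m$. The corresponding portfolios of $Y$ are $q,y\in\Delta_n$.
Population $X$ receives $x^\top Ay$, and $Y$ receives its negative. We choose
payoff units so that $|A_{ij}-v|\le1$, and write $|\cdot|$ for the $\ell^1$
norm.

Each side scores its strategies against the deployed portfolio of the other:
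\begin{equation}
\begin{aligned}
\dot z&=Ay-\mu_Xz, & p_i&=e^{\lambda_Xz_i}\Big/\sum\nolimits_ke^{\lambda_Xz_k},\\
\dot w&=-A^\top x-\mu_Yw, & q_j&=e^{\lambda_Yw_j}\Big/\sum\nolimits_ke^{\lambda_Yw_k}.
\end{aligned}
\label{eq:scores}
\end{equation}
With $\Sigma_p=\operatorname{diag}p-pp^\top$, this gives the replicator form
\begin{equation}
\dot p=\lambda_X\Sigma_pAy-\mu_X\Sigma_p\log p,
\qquad
\dot q=-\lambda_Y\Sigma_qA^\top x-\mu_Y\Sigma_q\log q.
\label{eq:replicator}
\end{equation}
The selection rates $\lambda_X,\lambda_Y>0$ are fixed. The exploration rates are
\[
\mu_X=\gamma\eps,\qquad \mu_Y=(1-\gamma)\eps,\qquad 0<\gamma<1.
\]

Deployment by $X$ consists of a hard lag $\tau_X\ge0$ followed by one of the two
rules of \cite{omelchenko}. The \emph{continuous} rule is
\begin{equation}
h_X\dot x=p(t-\tau_X)-x,\qquad h_X\ge0,
\label{eq:continuous}
\end{equation}
and for it we put $T_X=0$. Under the \emph{periodic} rule, $x$ changes only at
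release times $t_k$ spaced $T_X>0$ apart, where
\begin{equation}
x(t_k^+)=(1-\varrho_X)x(t_k^-)+\varrho_Xp(t_k-\tau_X),
\qquad 0<\varrho_X\le1.
\label{eq:periodic}
\end{equation}
In this case $h_X=T_X/2+T_X(1-\varrho_X)/\varrho_X$ is the uniform-phase mean
waiting time. Population $Y$ has its own rule, parameters and release phase.
Initial scores are arbitrary. So are the initial deployed portfolios and the
continuous portfolio histories, within the simplices. An observation lag can be
moved into $\tau_X$ or $\tau_Y$ by shifting the time argument of $z$ or $w$, as
in \cite{lucken,omelchenko}. This leaves $x$ and $y$ unchanged.

The mean lags $d_X=\tau_X+h_X$ and $d_Y=\tau_Y+h_Y$ are assumed positive. Put
\begin{equation}
\begin{gathered}
d_\Sigma=d_X+d_Y,\qquad
\lambda=\max(\lambda_X,\lambda_Y),\qquad
\delta=\tau_X+\tau_Y+T_X+T_Y,\\
\vartheta=C_0\,\lambda\delta\,\frac{d_\Sigma}{\min(d_X,d_Y)},
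\end{gathered}
\label{eq:theta}
\end{equation}
where $C_0\ge1$ is an absolute constant fixed in Lemma~\ref{lem:loss}. For
continuous deployment without hard lags, $\vartheta=0$ at all rates.

We assume throughout that
\begin{equation}
\text{the game has a unique equilibrium }P^*=(x^*,y^*),
\text{ and }P^*\text{ is not pure.}
\tag{U}\label{eq:U}
\end{equation}
This includes the three-strategy benchmark of \cite{omelchenko}. Write
$P=(p,q)$, and let
\[
\mathcal Z=\{P:\Sigma_pAq=0,\ \Sigma_qA^\top p=0\},
\qquad
\sigma=\begin{cases}1/2&\text{if $\mathcal Z$ is finite},\\
2/3&\text{otherwise}.\end{cases}
\]
For almost every $A$, all minors of
$\left(\begin{smallmatrix}A&\mathbf1\\ \mathbf1^\top&0\end{smallmatrix}\right)$
other than the corner entry are nonzero. A point of $\mathcal Z$ then has
supports of equal size and is determined by them, so $\mathcal Z$ is finite.
The equilibria form a convex subset of $\mathcal Z$. Hence almost every game
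without a pure saddle point satisfies \eqref{eq:U} with $\sigma=1/2$.

For $\eps>0$, the \emph{remembered portfolios} solve
\[
\dot{\bar x}=\mu_Y(x-\bar x),\qquad \dot{\bar y}=\mu_X(y-\bar y),
\]
starting from $x(0),y(0)$. By \eqref{eq:scores},
\begin{equation}
z-A\bar y/\mu_X\to0,\qquad w+A^\top\bar x/\mu_Y\to0
\qquad(t\to\infty).
\label{eq:memory}
\end{equation}
Their duality gap is $\Gamma=G_X+G_Y$, where
\[
G_X=\max_i(A\bar y)_i-v\ge0,\qquad G_Y=v-\min_j(A^\top\bar x)_j\ge0.
\]

\section{The payoff law}
\label{sec:law}

\begin{theorem}[Payoff law under weak exploration]
\label{thm:main}
Fix a game satisfying \eqref{eq:U}, the selection rates, the share $\gamma$, and
implementation rules with $\vartheta\le1/2$. There are $c>0$ and a function
$e(\eps)$, tending to zero with $\eps$, with the following property. For each
$\eta>0$ and all sufficiently small $\eps>0$, every solution satisfies one of
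these alternatives:
\begin{enumerate}
\item[(a)] $\limsup_{t\to\infty}|P(t)-P^*|\le\eta$;
\item[(b)] $c\eps^\sigma\le\Gamma(t)\le e(\eps)$ for all large $t$, and
\begin{equation}
\limsup_{t\to\infty}
\left|\frac{\int_0^t(x^\top Ay-v)}{\int_0^t\Gamma}
-\left(\gamma-\frac{d_X}{d_\Sigma}\right)\right|
\le\vartheta+e(\eps).
\label{eq:law}
\end{equation}
\end{enumerate}
If $P^*$ is completely mixed, then {\rm(b)} holds whenever some component of
$P(0)$ is below a positive constant independent of $\eps$. For $2\times2$ games,
{\rm(b)} implies $\limsup_{t\to\infty}t^{-1}\int_0^t\Gamma=O(\eps^{1/2})$, so
the exponent $1/2$ is attained.
\end{theorem}

For first-order filters, the first alternative is exceptional and the rates are
unrestricted.

\begin{corollary}[The winner under continuous deployment]
\label{cor:winner}
Assume \eqref{eq:U}. Let both sides deploy continuously without hard lags, and
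fix any $\lambda_X,\lambda_Y,d_X,d_Y>0$ and $\gamma\in(0,1)$. For all
sufficiently small $\eps>0$, alternative {\rm(b)} holds with $\vartheta=0$ for
Lebesgue-almost every initial state. In particular, if $d_X/\mu_X<d_Y/\mu_Y$,
then for almost every initial state
\[
\liminf_{t\to\infty}\frac1t\int_0^tx^\top Ay\ \ge\ v+c'\eps^\sigma,
\]
where $c'>0$ does not depend on $\eps$.
\end{corollary}

Since $1/\mu_X$ is the memory length of $X$, the winner is the side with the
smaller product of lag and memory. The selection rates affect the constants and
the required smallness of $\eps$, but not this comparison.

Without exploration, the law concerns the cumulative lead. Define
\[
\Phi(t)=\int_0^t(x^\top Ay-v),\qquad
\mathsf G(t)=\max_i\int_0^t(Ay)_i-\min_j\int_0^t(A^\top x)_j.
\]
Thus $\mathsf G$ is the sum of the regrets of the two populations.

\begin{theorem}[Payoff law without exploration]
\label{thm:pure}
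Assume \eqref{eq:U} with $P^*$ completely mixed, $\eps=0$, and
$\vartheta\le1/2$. Every solution either has $P(t)\to P^*$, or has
$\mathsf G(t)\ge ct^{1-\sigma}$ for large $t$, with $c>0$, and
\[
\limsup_{t\to\infty}
\left|\frac{\int_0^t\Phi}{\int_0^t\mathsf G}
-\left(\frac12-\frac{d_X}{d_\Sigma}\right)\right|\le\vartheta.
\]
For continuous deployment without hard lags, the second case holds for almost
every initial state. If also $d_X<d_Y$, the time average of the lead $\Phi$
therefore tends to $+\infty$ for almost every initial state.
\end{theorem}

The proofs of Corollary~\ref{cor:winner} and Theorem~\ref{thm:pure} are in
Appendix~\ref{app:escape}.

\section{Timing and payoff: balances and escape}
\label{sec:balances}

The payoffs forgone through late deployment are
\[
\ell_X=(p-x)^\top Ay,\qquad \ell_Y=x^\top A(y-q).
\]
Let $\av F$ denote the limit of $t^{-1}\int_0^tF$ along any sequence
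$t\to\infty$ on which all the averages in question converge. Put
$\Pi=\av{x^\top Ay}-v$.

\begin{proposition}[Three balances]
\label{prop:balances}
Under the hypotheses of Theorem~\ref{thm:main}, as $\eps\to0$ and uniformly over
all solutions, $\limsup_{t\to\infty}\Gamma(t)=o(1)$ and
\begin{gather}
\Pi+\av{\ell_X}=\av{G_X}+O(\eps),\qquad
-\Pi+\av{\ell_Y}=\av{G_Y}+O(\eps),
\label{eq:balance1}\\
\left|\av{\ell_X}-\frac{d_X}{d_\Sigma}\av{\ell_X+\ell_Y}\right|
\le\vartheta\av{\ell_X+\ell_Y}+O(\eps),
\label{eq:balance2}\\
\av{G_X}=(\gamma+o(1))\av\Gamma+O(\eps).
\label{eq:balance3}
\end{gather}
\end{proposition}

By the first balance, the intended portfolios would together gain the duality
gap, and late deployment removes this gain. The second divides the loss
according to the lags. The third divides the gain according to the exploration
rates. The balances decide the winner only if $\Gamma$ is much larger than
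$\eps$, which is the content of the next result.

\begin{proposition}[Escape from equilibrium]
\label{prop:escape}
Under the same hypotheses there is $c>0$ such that, for each $\eta>0$ and all
sufficiently small $\eps>0$, every solution satisfies {\rm(a)} or has
$\Gamma(t)\ge c\eps^\sigma$ for all large $t$. If $P^*$ is completely mixed, the
latter holds whenever some component of $P(0)$ is below a positive constant
independent of $\eps$. For $2\times2$ games, the latter implies
$\av\Gamma=O(\eps^{1/2})$.
\end{proposition}

The propositions are proved in Appendices~\ref{app:loss}--\ref{app:escape}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding the identities \eqref{eq:balance1} gives
$\av{\ell_X+\ell_Y}=\av\Gamma+O(\eps)$. Substitution of \eqref{eq:balance2} and
\eqref{eq:balance3} into the first of them yields
\[
\left|\Pi-\left(\gamma-\frac{d_X}{d_\Sigma}\right)\av\Gamma\right|
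\le(\vartheta+o(1))\av\Gamma+O(\eps).
\]
In the second case of Proposition~\ref{prop:escape}, division by
$\av\Gamma\ge c\eps^\sigma$ gives \eqref{eq:law}, because every sequence of
times has a subsequence on which the averages converge. The other assertions
are contained in the two propositions.
\end{proof}

\section{Two-strategy illustration: long release periods}
\label{sec:example}

The term $\vartheta$ cannot be removed from \eqref{eq:law}. When selection is
fast compared with the release period, a change of intent can fall at the same
phase of the calendar in every cycle. The wait actually incurred then differs
from the phase average.

Take matching pennies,
$A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, with
$\lambda_X=\lambda_Y=\lambda$, $\mu_X=\mu_Y=\mu$, and no hard lags. Let $X$ make
full releases with period $2$, and let $Y$ deploy continuously with $h_Y=1$.
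Then $d_X=d_Y=1$, so the coefficient in \eqref{eq:law} is zero.

\begin{proposition}[Equal mean lags, either winner]
\label{prop:either}
For all sufficiently large $\lambda$ and all sufficiently small $\mu>0$, this
system has two periodic solutions on which $\av\Gamma$ is of order $\mu^{1/2}$.
One has $\Pi\ge\av\Gamma/12$, and the other has $\Pi\le-\av\Gamma/12$.
\end{proposition}

The solutions are constructed in Appendix~\ref{app:example}. Their stability is
not asserted.

\section{Discussion}
\label{sec:disc}

The mean lag does not determine the stability boundary \cite{omelchenko}. Under
the hypotheses of Theorem~\ref{thm:main}, it does determine the winner in
alternative (b), once $|\gamma-d_X/d_\Sigma|>\vartheta$ and exploration is
sufficiently weak. The argument uses only time averages and an energy
inequality, so it needs no description of the attractor.

\subsection{Scope and open questions}

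The law is asymptotic in $\eps$, with all other parameters fixed. It gives the
advantage relative to $\av\Gamma$, whose exact order we determine only for
$2\times2$ games. With hard lags or periodic releases, we prove the dichotomy
but no almost-everywhere statement.

Under uniform mutation, part of the argument survives. Suppose that $v=0$, that
the uniform portfolios form an equilibrium, and that deployment is continuous
without hard lags. Averaging $\frac d{dt}\sum_i\log p_i$ then gives
\[
\Pi+d_X\av{\dot x^\top Ay}=B_X,\qquad
B_X=\frac{\mu_X}{\lambda_X}\Bigl\langle\sum_i\frac1{m^2p_i}-1\Bigr\rangle,
\]
and likewise $-\Pi+d_Y\av{\dot x^\top Ay}=B_Y$. Hence
$\Pi=B_X-(d_X/d_\Sigma)(B_X+B_Y)$. The lag share appears as before, but we have
no analogue of \eqref{eq:balance3} for $B_X$. Determining the winner in that
model remains open.

\appendix
\renewcommand{\thesection}{\Alph{section}}

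\section{Waiting times and implementation losses}
\label{app:loss}

Subtracting $v$ from every entry of $A$ does not change the portfolios. We
therefore take $v=0$, so that $|a^\top Ab|\le|a|\,|b|$. Constants $C,c>0$, and
those implied by $O(\cdot)$, may depend on the fixed parameters. Unless stated
otherwise, they do not depend on $\eps\in[0,1]$ or on the solution. The letter
$K$ denotes absolute constants.

The first lemma applies to either population. We drop the subscript.

\begin{lemma}[Comparison with an exponential wait]
\label{lem:wait}
The portfolio $x(t)$ is an average of initial data and past values of $p$. The
weight $S(s,t)$ of everything earlier than $s$ satisfies
$S(s,s+a)\le2e^{-a/(3d)}$, and
\begin{equation}
p(t)-x(t)=\int_0^tS(s,t)\dot p(s)\,ds+O(e^{-t/(3d)}).
\label{eq:backlog}
\end{equation}
The kernel $k(s,t)=S(s,t)-e^{-(t-s)/d}$ satisfies $|k(s,s+a)|\le\phi(a)$, where
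\[
\phi(a)\le2e^{-a/(3d)},\qquad
\int_0^\infty\phi\le4\delta,\qquad
\int_0^\infty a\phi(a)\,da\le26d\delta.
\]
The function $\psi(s)=\int_s^\infty k(s,t)\,dt$ satisfies $|\psi|\le d$ and has
a primitive $\Psi$ with $|\Psi|\le2d\delta$.
\end{lemma}

\begin{proof}
Let $\xi$ be a unit exponential random variable. For the continuous rule, put
$W_s=\tau+h\xi$. For the periodic rule, put
\[
W_s=\tau+U_s+T\lfloor h'\xi/T\rfloor,\qquad h'=-T/\log(1-\varrho),
\]
with $h'=0$ if $\varrho=1$. Here $U_s\in[0,T)$ is the time from $s+\tau$ to the
next release, and the integer part is geometric with parameter $\varrho$. In
both cases, the response to a unit step in $p$ at time $s$ is $1-S(s,t)$, where
$S(s,t)=\mathbb P(W_s>t-s)$. Linearity gives the averaging property and
\eqref{eq:backlog}, with an error at most $2S(0,t)$.

Let $\delta'=\tau+T\le\min(\delta,2d)$. In the periodic case
$|W_s-\tau-h'\xi|\le T$, and averaging over $s$ and $\xi$ gives $|h-h'|\le T$.
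Thus, for both rules,
\[
|W_s-d\xi|\le\delta'(1+\xi).
\]
We may therefore take $\phi(a)=\mathbb P(|d\xi-a|\le\delta'(1+\xi))$. Both
$\phi(a)$ and $S(s,s+a)$ are at most
$\mathbb P(3d\xi+2d\ge a)\le2e^{-a/(3d)}$. The two integrals of $\phi$ are at
most
\[
2\delta'\,\mathbb E(1+\xi)=4\delta',\qquad
2\delta'\,\mathbb E\bigl[(1+\xi)(d\xi+\delta'(1+\xi))\bigr]
=2\delta'(3d+5\delta').
\]
Finally, $\psi(s)=\mathbb EW_s-d$ vanishes for the continuous rule. For the
periodic rule it is the mean-zero sawtooth $U_s-T/2$, so $|\psi|\le T/2\le d$
and we can take $|\Psi|\le T^2\le2d\delta$.
\end{proof}

We need estimates on finite time intervals whose boundary terms are small near
equilibrium. Put $D=6d_\Sigma$ and
\[
b(t)=e^{-t/D}+\sup_{0\le s\le t}e^{-(t-s)/D}|P(s)-P^*|\le5.
\]
Write $F\preceq G$ if
\[
\int_{t_1}^{t_2}(F-G)\le C\bigl[b(t_1)+b(t_2)+\eps(1+t_2-t_1)\bigr]
\qquad\text{for all }0\le t_1\le t_2,
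\]
and $F\simeq G$ if also $G\preceq F$. Terms of order $\eps+e^{-t/D}$ are
$\simeq0$. So is $\dot B$, if $B$ is absolutely continuous and $B=O(b+\eps)$.
Moreover, if $F=O(b+\eps)$ and $|\kappa(s,t)|\le Ce^{-2(t-s)/D}$, then
\begin{equation}
\int_0^t\kappa(s,t)F(s)\,ds\simeq F(t)\int_t^\infty\kappa(t,t')\,dt'.
\label{eq:swap}
\end{equation}
Indeed, the right side minus the left is the derivative of
$\int_0^tF(s)\int_t^\infty\kappa(s,t')\,dt'\,ds$. This function is $O(b+\eps)$,
because $b(s)\le e^{(t-s)/D}b(t)$ for $s\le t$.

With $\Var_p(f)=f^\top\Sigma_pf$, define
\begin{gather*}
V_X=\lambda_X\Var_p(Ay),\qquad V_Y=\lambda_Y\Var_q(A^\top x),\qquad V=V_X+V_Y,\\
r=\frac{d_YV_X+d_XV_Y}{d_\Sigma},\qquad
\mathcal V=|\dot P|^2+|\Sigma_pAq|^2+|\Sigma_qA^\top p|^2.
\end{gather*}

\begin{lemma}[Losses are proportional to mean lags]
\label{lem:loss}
The absolute constant $C_0$ in \eqref{eq:theta} can be chosen so that
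$\vartheta\le1/2$ implies
\[
\pm(\ell_X-d_Xr)\preceq\vartheta d_Xr,\qquad
\pm(\ell_Y-d_Yr)\preceq\vartheta d_Yr,\qquad
\mathcal V\preceq Cr.
\]
\end{lemma}

\begin{proof}
Introduce reference filters
\[
d_X\dot x_0=p-x_0,\qquad d_Y\dot y_0=q-y_0,\qquad (x_0,y_0)(0)=P(0).
\]
By Lemma~\ref{lem:wait}, both $(x,y)$ and $(x_0,y_0)$ lie within $O(b)$ of
$P^*$. Since $P^*\in\mathcal Z$, the derivatives
$\dot p,\dot q,\dot x_0,\dot y_0$ and the variances below are $O(b+\eps)$. This
justifies the uses of $\simeq$ that follow.

\emph{Step 1: the reference filters.} Put $R=\dot x_0^\top Ay_0$,
$R'=-x_0^\top A\dot y_0$ and $Q=\dot x_0^\top A\dot y_0$. Then $R\simeq R'$,
because $R-R'$ is the derivative of $x_0^\top Ay_0=O(b)$. Differentiating the
filter equations gives
\[
\dot p^\top Ay_0=R+d_X\dot R-d_XQ,\qquad
-x_0^\top A\dot q=R'+d_Y\dot R'+d_YQ.
\]
Eliminating $Q$, we obtain
\begin{equation}
d_Y\,\dot p^\top Ay_0-d_X\,x_0^\top A\dot q\simeq d_\Sigma R.
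\label{eq:reference}
\end{equation}

\emph{Step 2: error sizes.} Say that $F$ has \emph{size} $u$ if
$|F|^2\preceq Ku^2\lambda V$. Write $\mathcal E(u)$ for any scalar function $F$
with $\pm F\preceq Ku\lambda V$. If $F,F'$ have positive sizes $u,u'$, then any
function bounded in modulus by $|F|\,|F'|$ is $\mathcal E(uu')$, by the
arithmetic--geometric mean inequality.

The Cauchy--Schwarz inequality gives $|\Sigma_pf|^2\le\Var_p(f)$, and
$\Sigma_p\log p$ is bounded. Hence $\dot p,\dot q$ have size $1$ by
\eqref{eq:replicator}. By Jensen's inequality and \eqref{eq:swap}, convolution
of $|\dot p|$ or $|\dot q|$ with a nonnegative kernel of mass $u$, decaying as
in \eqref{eq:swap}, has size $u$. Also,
\begin{equation}
x_0(t)-x(t)=\int_0^tk(s,t)\dot p(s)\,ds+O(e^{-t/D}).
\label{eq:difference}
\end{equation}
It follows that $\dot x_0,\dot y_0$ have size $1$, that $x-x_0,y-y_0$ have size
$\delta$, and that $p-x,q-y$ have sizes $d_X,d_Y$. If $\delta=0$, then
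$x-x_0,y-y_0$ are $O(e^{-t/D})$, and all the errors below are $\simeq0$.

Now $V_X=\dot p^\top Ay+O(\eps)=\dot p^\top Ay_0+\mathcal E(\delta)$, and
similarly $V_Y=-x_0^\top A\dot q+\mathcal E(\delta)$. With
\eqref{eq:reference}, this gives the first of the relations
\begin{equation}
r=R+\mathcal E(\delta),\qquad
\ell_X=d_XR+(x_0-x)^\top Ay_0+\mathcal E(d_X\delta).
\label{eq:reduced}
\end{equation}
The second follows on replacing $y$ by $y_0$ in $\ell_X$.

\emph{Step 3: matching the means.} Insert \eqref{eq:difference} into
$(x_0-x)^\top Ay_0$, and replace $y_0(t)$ by $y_0(s)$ under the integral. The
replacement error is at most
\[
\frac12\int_0^t\phi(t-s)\int_s^t
\bigl(|\dot p(s)|^2+|\dot y_0(t')|^2\bigr)\,dt'\,ds.
\]
This is bounded by convolutions with the kernels $a\phi(a)$ and
$\int_a^\infty\phi$, each of mass at most $26d_X\delta$. It is therefore
$\mathcal E(d_X\delta)$. By \eqref{eq:swap},
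\begin{equation}
(x_0-x)^\top Ay_0=\psi\,\dot p^\top Ay_0+\mathcal E(d_X\delta).
\label{eq:phase}
\end{equation}

\emph{Step 4: the release phase.} Put $f=Ay_0$, $g=\lambda_X\Sigma_pf$ and
$\widetilde V=\lambda_X\Var_p(f)$. We have
\[
|g-\dot p|\le\lambda|y-y_0|+O(\eps),\qquad
\widetilde V\le2V_X+2\lambda|y-y_0|^2.
\]
Since $\lambda\delta\le1$, it follows that $g$ has size $1$ and
$\widetilde V\preceq KV$. Furthermore,
\begin{align*}
\dot p^\top Ay_0&=\widetilde V+g^\top A(y-y_0)+O(\eps),\\
\frac{d\widetilde V}{dt}
&=\lambda_X\sum_i\dot p_i(f_i-p^\top f)^2+2g^\top A\dot y_0.
\end{align*}
The bound $|\dot p_i|\le2\lambda p_i+O(\eps)$ gives
$|d\widetilde V/dt|\preceq K\lambda V$. Integration by parts gives
$\psi\widetilde V\simeq-\Psi\,d\widetilde V/dt$. With $|\psi|\le d_X$ and
$|\Psi|\le2d_X\delta$, we conclude that
$\psi\,\dot p^\top Ay_0=\mathcal E(d_X\delta)$.

Equations \eqref{eq:reduced} and \eqref{eq:phase} now give
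$\ell_X=d_Xr+\mathcal E(d_X\delta)$. Since $V\le d_\Sigma r/\min(d_X,d_Y)$, this
is the first claim. The second is symmetric. The third follows from
$|\Sigma_pAq|\le|\Sigma_pAy|+|q-y|$, its counterpart for $Y$, and Step~2.
\end{proof}

\section{Remembered portfolios and the three balances}
\label{app:balances}

Let $I,J$ be the supports of $x^*,y^*$. Every matrix game has an equilibrium
that uses all pure best replies to it \cite{goldman}. By \eqref{eq:U},
therefore,
\begin{equation}
(Ay^*)_i<0\quad(i\notin I),\qquad (A^\top x^*)_j>0\quad(j\notin J).
\label{eq:strict}
\end{equation}
The subgame $A_{IJ}$ also has $P^*$ as its only equilibrium. Indeed, by
\eqref{eq:strict}, a small step toward another one would give a second
equilibrium of $A$.

Suppose that $a$ is supported on $J$, has sum zero, and makes $(Aa)_I$ constant.
The constant is $x^{*\top}Aa=0$, so $y^*+sa$ is optimal for small $s$, and
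$a=0$. The same holds with the populations exchanged. Thus $A$ is a
nondegenerate pairing between the tangent spaces of $\Delta_I$ and $\Delta_J$,
and $|I|=|J|\ge2$.

\begin{lemma}[Remembered portfolios approach equilibrium]
\label{lem:slow}
Uniformly over all solutions,
$\limsup_{t\to\infty}|(\bar x,\bar y)-P^*|\to0$ as $\eps\to0$. For small
$\eps>0$, each solution has a time $t_0$ after which all components of
$p,x,\bar x$ outside $I$, and of $q,y,\bar y$ outside $J$, are at most
$e^{-c/\eps}$.
\end{lemma}

\begin{proof}
Suppose that the first claim fails. Then there are $\eps_k\to0$, solutions, and
times $t_k\ge k/\eps_k$ at which $|(\bar x,\bar y)-P^*|$ is bounded away from
zero. We may take $t_k$ so large that the differences in \eqref{eq:memory} are
at most $1$ on $[t_k/2,\infty)$.

Use the slow time $s=\eps_k(t-t_k)$. Along a subsequence, $(\bar x,\bar y)$
converges locally uniformly on $\mathbb R$, and $(x,y)$ converges weak-$*$ to
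some $(\alpha,\beta)$. The limit satisfies
\[
\bar x'=(1-\gamma)(\alpha-\bar x),\qquad \bar y'=\gamma(\beta-\bar y).
\]
If $(A\bar y(s_0))_i$ is not maximal, then $p_i\to0$ uniformly near $s_0$. The
same holds for $x_i$, by Lemma~\ref{lem:wait}. Hence $\alpha$ is almost
everywhere supported on best replies to $\bar y$, and likewise $\beta$ on best
replies to $\bar x$.

At almost every $s$, every maximal component of $A\bar y$ has derivative $G_X'$.
This and the corresponding fact for $Y$ give
\[
G_X'=\gamma(\alpha^\top A\beta-G_X),\qquad
G_Y'=(1-\gamma)(-\alpha^\top A\beta-G_Y).
\]
Thus $H=G_X/\gamma+G_Y/(1-\gamma)$ satisfies $H'=-\Gamma\le-cH$. Being
nonnegative and bounded on $\mathbb R$, it vanishes. Then \eqref{eq:U} forces
$(\bar x,\bar y)(0)=P^*$, a contradiction.

The second claim follows for $p,q$ from \eqref{eq:memory} and
\eqref{eq:strict}. The other portfolios are averages with fading memory.
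\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balances}]
The bound on $\Gamma$ follows from Lemma~\ref{lem:slow}. The function
\[
\lambda_X^{-1}\log\sum_ie^{\lambda_Xz_i}=p^\top z-\lambda_X^{-1}p^\top\log p
\]
is bounded along each solution, is at least $\max_iz_i$, and has derivative
$p^\top\dot z$. Consequently $p^\top z=\max_iz_i+O(1)$, and \eqref{eq:memory}
gives
\[
\av{p^\top Ay}=\mu_X\av{p^\top z}=\av{G_X}+O(\eps).
\]
This and its counterpart for $Y$ are \eqref{eq:balance1}.

By Lemma~\ref{lem:loss}, $\av{\ell_X}=(1+\vartheta_X)d_X\av r+O(\eps)$ for some
$|\vartheta_X|\le\vartheta$, and similarly for $Y$. Then \eqref{eq:balance2}
follows from
\[
\left|\frac{(1+\vartheta_X)d_X}{(1+\vartheta_X)d_X+(1+\vartheta_Y)d_Y}
-\frac{d_X}{d_\Sigma}\right|
\le\frac{d_Xd_Y}{d_\Sigma^2}\,\frac{2\vartheta}{1-\vartheta}\le\vartheta.
\]

At late times $|\dot z_i|\le3$. Hence
$p(s)^\top z(t)\ge\max_iz_i(t)-C-6(t-s)$ for late $s\le t$. Averaging over $s$
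with the weights of Lemma~\ref{lem:wait} gives
\begin{equation}
x^\top z=\max_iz_i+O(1)\qquad\text{for large }t.
\label{eq:near-best}
\end{equation}
Thus $x^\top A\bar y=G_X+O(\eps)$, and similarly
$\bar x^\top Ay=-G_Y+O(\eps)$. We now average the virial identity
\[
\frac1\eps\frac d{dt}\,\bar x^\top A\bar y
=(1-\gamma)\,x^\top A\bar y+\gamma\,\bar x^\top Ay-\bar x^\top A\bar y,
\]
and obtain $\av{G_X}=\gamma\av\Gamma+\av{\bar x^\top A\bar y}+O(\eps)$.

All components of $A\bar y$ are at most $G_X$, while $x^{*\top}A\bar y\ge0$.
Hence $|(A\bar y)_i|\le CG_X$ for $i\in I$. For $t\ge t_0$, both
$x^{*\top}A\bar y$ and the components of $\bar x$ outside $I$ are $O(\eps)$.
Therefore
\[
|\bar x^\top A\bar y|\le C|\bar x-x^*|\,G_X+O(\eps),
\]
and Lemma~\ref{lem:slow} gives \eqref{eq:balance3}.
\end{proof}

\section{Escape from equilibrium: proof details}
\label{app:escape}

Take $t_0$ from Lemma~\ref{lem:slow}, or $t_0=0$ if $P^*$ is completely mixed.
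Define the energy
\[
E=\lambda_X^{-1}\KL(x^*\|p)+\lambda_Y^{-1}\KL(y^*\|q).
\]
Equation \eqref{eq:replicator} gives
\[
\frac d{dt}\KL(x^*\|p)
=\lambda_X(p-x^*)^\top Ay-\mu_X\bigl[\KL(x^*\|p)+O(1)\bigr].
\]
For $t\ge t_0$, both $x^{*\top}Ay$ and $x^\top Ay^*$ are $O(\eps)$. Hence
$\dot E=\ell_X+\ell_Y+O(\eps(1+E))$. By Lemma~\ref{lem:loss}, there are
$c_1,C_1>0$ such that, for $t_0\le t_1\le t_2$,
\begin{equation}
\begin{aligned}
E(t_2)-E(t_1)\ge{}&c_1\int_{t_1}^{t_2}\mathcal V-C_1[b(t_1)+b(t_2)]\\
&-C_1\eps\Bigl[1+\int_{t_1}^{t_2}(1+E)\Bigr].
\end{aligned}
\label{eq:energy}
\end{equation}
Put $\nu=0$ if $\mathcal Z$ is finite and $\nu=1$ otherwise. Then
$1-\sigma=1/(2+\nu)$.

\begin{lemma}[Forced motion]
\label{lem:motion}
For each $\eta>0$ there are $L_\eta,c_\eta>0$ such that the following holds for
small $\eps$. If $t\ge t_0$, $|P(t)-P^*|\ge\eta$ and $M\ge\max(1,E(t))$, then
\[
\int_t^{t+L_\eta M}\mathcal V\ge c_\eta M^{-\nu}.
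\]
\end{lemma}

\begin{proof}
The function $\max_{i\in I}(Aq)_i-\min_{j\in J}(A^\top p)_j$ is positive on
$(\Delta_I\times\Delta_J)\setminus\{P^*\}$, and $P(t)$ is within $O(\eps)$ of
this face. By compactness, its value at $P(t)$ is at least $2a$, where $a>0$
depends only on $\eta$ and the game. By symmetry we may assume that
$(Aq)_i-p^\top Aq\ge a$ at time $t$, for some $i\in I$.

Suppose that $|P(t')-P(t)|\le a/10$ throughout $[t,t+LM]$. Then
Lemma~\ref{lem:wait} gives $|y(t')-q(t)|\le a/10+Ce^{-(t'-t)/D}$. By
\eqref{eq:replicator},
\[
\frac d{dt'}\log p_i\ge\frac7{10}\lambda_Xa-Ce^{-(t'-t)/D}-\eps\log m.
\]
Since $\log p_i(t)\ge-CM$, this contradicts $p_i\le1$ when $L=L_\eta$ is large
and $\eps$ is small.

Thus $P$ moves by at least $a/10$ on the interval. The Cauchy--Schwarz
inequality gives $\int|\dot P|^2\ge a^2/(100L_\eta M)$, which is the claim for
$\nu=1$. If $\mathcal Z$ has $N$ points, the path contains a point at distance
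at least $a/(40N)$ from $\mathcal Z$. There
$|\Sigma_pAq|^2+|\Sigma_qA^\top p|^2$ is bounded below. Since $P$ is uniformly
Lipschitz, the claim for $\nu=0$ follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
\emph{High energy.} The set $\{E\ge1\}$ is bounded away from $P^*$. Let
$E(t_1)=M\ge2$, with $t_1\ge t_0$. As long as $M/2\le E\le2M$, we can apply
Lemma~\ref{lem:motion} on consecutive intervals. Then \eqref{eq:energy} gives
\begin{equation}
E(t)\ge M-C_2+\bigl(c_2M^{-1-\nu}-C_2\eps M\bigr)(t-t_1),
\label{eq:doubling}
\end{equation}
with constants independent of $\eta$. Set
\[
M_0=2C_2+2,\qquad M_*=\bigl(c_2/(2C_2\eps)\bigr)^{1/(2+\nu)}.
\]
If $M_0\le M\le M_*$, then \eqref{eq:doubling} shows that $E$ reaches $2M$ in
finite time, without first falling to $M/2$. Hence a solution with $E\ge M_0$ at
some time $t\ge t_0$ reaches a level at least $M_*$. It cannot later fall to
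$M_*/2$, as the same statement shows when applied at the last preceding time
with $E=M_*$.

For large $t$, \eqref{eq:memory} and $x^{*\top}A\bar y\ge0$ give
\[
\lambda_X^{-1}\KL(x^*\|p)\le\max_iz_i-x^{*\top}z+C\le G_X/\mu_X+C',
\]
and similarly for $Y$. Thus $E\ge M_*/2$ implies $\Gamma\ge c\eps^\sigma$. If
$P^*$ is completely mixed, then $t_0=0$, and a sufficiently small component of
$P(0)$ ensures $E(0)\ge M_0$.

\emph{Low energy.} It remains to prove (a) when $E<M_0$ on $[t_0,\infty)$.
Suppose that $|P(t_*)-P^*|\ge\eta$ for arbitrarily large $t_*$.
Lemma~\ref{lem:motion} supplies $a,L_0>0$, independent of $\eps$, such that
\[
c_1\int_{t_*}^{t_*+L_0}\mathcal V\ge4a.
\]
Call a time $t$ \emph{quiet} if $E(t)+C_1b(t)\le a$. There are $\eta',L_1>0$
such that $t\ge L_1$ is quiet whenever $|P-P^*|<\eta'$ on $[t-L_1,t]$.

On a late interval of length $L$ with no quiet time, Lemma~\ref{lem:motion} for
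$\eta'$ therefore gives $\int\mathcal V\ge c'L-C'$. On the other hand,
\eqref{eq:energy} gives $\int\mathcal V\le C(1+\eps L)$. These bounds are
incompatible for a large fixed $L$ and small $\eps$. Hence there are quiet times
$t_1\in[t_*-L,t_*]$ and $t_2\in[t_*+L_0,t_*+L_0+L]$. Inequality
\eqref{eq:energy} on $[t_1,t_2]$ gives $4a\le2a+O(\eps)$, which is false for
small $\eps$.

\emph{Two strategies.} Let $m=n=2$. Then $\mathcal Z$ consists of $P^*$ and the
four vertices, so $\sigma=1/2$. Put $\zeta=z_1-z_2$ and $\omega=w_1-w_2$. The
lower bound on $\Gamma$ and \eqref{eq:memory} give $|\zeta|+|\omega|\ge3M$ for
large $t$, where $M$ is a fixed multiple of $\eps^{-1/2}$.

While $|\zeta|\le M$, we have $|\omega|\ge2M$. Since $\dot\omega$ is bounded at
late times, $y$ is then within $o(1)$ of a pure strategy determined by the sign
of $\omega$. Thus $\dot\zeta$ has a fixed sign and $c\le|\dot\zeta|\le C$. Each
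late visit to $\{|\zeta|\le M\}$ is consequently a monotone crossing, lasting at
least $cM$. As $V_X\le Ce^{-\lambda_X|\zeta|}$, a crossing contributes $O(1)$ to
$\int V_X$. Hence $\av{V_X}=O(1/M)$, and the same holds for $V_Y$. Finally,
\eqref{eq:balance1} and Lemma~\ref{lem:loss} give
$\av\Gamma\le C\av V+O(\eps)=O(\eps^{1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:winner}]
It suffices to show that (a) defines a null set for one small $\eta$. With
scores taken modulo constants, the model is a smooth autonomous ordinary
differential equation. Brouwer's theorem gives a rest point. By
Lemma~\ref{lem:slow}, its portfolios tend to $P^*$ as $\eps\to0$, and their
components outside $I,J$ are at most $e^{-c/\eps}$.

Let $\mathcal L$ be the linearization at $P^*$ of the system for $A_{IJ}$ with
$\eps=0$. Block elimination, as in \cite{omelchenko}, shows that its eigenvalues
are the roots of
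\[
s^2(1+d_Xs)(1+d_Ys)+\Lambda=0.
\]
Here $\Lambda$ ranges over the eigenvalues of
$\lambda_X\lambda_Y\Sigma_{x^*}A\Sigma_{y^*}A^\top$ on the tangent space of
$\Delta_I$. These are positive, because the pairing is nondegenerate. At
$s=i\omega$ the imaginary part is $-d_\Sigma\omega^3$, so no root lies on the
imaginary axis. The coefficient of $s$ vanishes, so the roots are not all in the
left half-plane. Thus $\mathcal L$ is hyperbolic and has an unstable eigenvalue.

Take a solution satisfying (a), and fix $i_0\in I$. Let $U$ collect the
deviations from the rest point of $z_i-z_{i_0}$ and $x_i$, for
$i\in I\setminus\{i_0\}$, and the corresponding deviations for $Y$. Put
$N_1=\limsup|U|$. Let $N_2$ be the upper limit of the total deviation of the
components of $p,x,q,y$ outside the supports.

By \eqref{eq:scores}, the deviation of every score difference has upper limit at
most $C\eps^{-1}(N_1+N_2)$. The inequality
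$|a-a'|\le\max(a,a')\,|\log a-\log a'|$ then gives
\[
N_2\le C\eps^{-1}e^{-c/\eps}(N_1+N_2).
\]
Hence $N_2\le\eps N_1$ for small $\eps$. It follows that
$\dot U=\mathcal LU+F$, where $\limsup|F|\le C(\eta+o(1))N_1$. Since $U$ is
bounded and $\mathcal L$ is hyperbolic, variation of constants gives
$N_1\le C\limsup|F|$. For small $\eta$ and $\eps$ this forces $N_1=0$, so the
solution converges to the rest point.

As $\eps\to0$, the Jacobian at the rest point tends to a block triangular matrix
with $\mathcal L$ as a diagonal block. It therefore has an unstable eigenvalue
for small $\eps$. By the center-stable manifold theorem \cite{shub}, the points
converging to such a rest point lie in countably many submanifolds of positive
codimension. They form a null set.

The payoff bound follows from (b), because $d_X/\mu_X<d_Y/\mu_Y$ is equivalent
to $\gamma>d_X/d_\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
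Lemmas~\ref{lem:loss} and~\ref{lem:motion} and inequality \eqref{eq:energy} hold
with $\eps=0$ and $t_0=0$. If $E<M_0$ at all times, the low-energy argument
applies to every $\eta$, and $P\to P^*$. Otherwise, \eqref{eq:doubling} shows
that $E$ passes from any $M\ge M_0$ to $2M$ within time $CM^{2+\nu}$, staying
above $M/2$. Hence $E(t)\ge ct^{1-\sigma}$ for large $t$. Consider this case,
and let constants now depend on the solution.

Put $\mathsf X=\int_0^t(x-x^*)$ and $\mathsf Y=\int_0^t(y-y^*)$, so that
$z=z(0)+A\mathsf Y$ and $w=w(0)-A^\top\mathsf X$. Let
$\mathsf G_X=\max_i(A\mathsf Y)_i$ and
$\mathsf G_Y=-\min_j(A^\top\mathsf X)_j$. Then
$\mathsf G=\mathsf G_X+\mathsf G_Y=E+O(1)$. Nondegeneracy of the pairing gives
$|\mathsf X|+|\mathsf Y|\le C\mathsf G$.

The proofs of \eqref{eq:balance1} and \eqref{eq:balance2}, with integrals over
$[0,t]$ in place of averages, give
\begin{equation}
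\Bigl|\Phi-\mathsf G_X+\frac{d_X}{d_\Sigma}\mathsf G\Bigr|
\le\vartheta\mathsf G+O(1).
\label{eq:cumulative}
\end{equation}
Estimate \eqref{eq:near-best} still holds. It yields
$\frac d{dt}\mathsf X^\top A\mathsf Y=\mathsf G_X-\mathsf G_Y+O(1)$, and so
\begin{equation}
\int_0^t(\mathsf G_X-\mathsf G_Y)=O\bigl(\mathsf G(t)^2+t\bigr).
\label{eq:virial}
\end{equation}

We claim that the right side is $o(\int_0^t\mathsf G)$. For the term $t$, this
follows from $\mathsf G\to\infty$. For the other term, take $t_k\to\infty$ and
put $M_k=\mathsf G(t_k)$. The functions
\[
s\longmapsto(\mathsf X,\mathsf Y)(t_k+M_ks)/M_k,\qquad -t_k/M_k\le s\le0,
\]
are uniformly Lipschitz and bounded at $s=0$. As in Lemma~\ref{lem:slow}, any
subsequential limit has derivative $(\alpha-x^*,\beta-y^*)$, with $\alpha,\beta$
supported on best replies. Along it,
$\mathsf G_X'=\alpha^\top A\beta=-\mathsf G_Y'$. Thus $\mathsf G/M_k$ tends to
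$1$ locally uniformly in $s$. Since $\mathsf G(0)=0$, this forces
$t_k/M_k\to\infty$. Hence $M_k^{-2}\int_0^{t_k}\mathsf G\to\infty$, which proves
the claim.

By \eqref{eq:virial}, $\int_0^t\mathsf G_X=(\frac12+o(1))\int_0^t\mathsf G$.
Integration of \eqref{eq:cumulative} gives the stated law. For continuous
deployment without hard lags, the linearization at $P^*$ is $\mathcal L$, so the
convergent solutions start in a null set.
\end{proof}

\section{Periodic solutions locked to the release calendar}
\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:either}]
Represent each portfolio by the difference of its two components, and each score
by half that difference. The payoff is $xy$, and
\[
\dot w=-x-\mu w,\qquad q=\tanh\lambda w,\qquad
\dot y=q-y,\qquad \dot z=y-\mu z,
\]
with $x=\tanh\lambda z(2k)$ on $[2k,2k+2)$.

Fix $a\in\{3/2,5/2\}$. Put $N=\lfloor\sqrt{a/\mu}\rfloor$ and $L=2N$, so that
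$\mu L^2/4\to a$ as $\mu\to0$. We work with functions satisfying
$f(t+L)=-f(t)$, and take norms on $[0,L]$. In this class, let $\mathcal Rf$
solve $\dot g=f-\mu g$, and let $\mathcal Ff$ solve $\dot g=f-g$. These
operators commute, and
\[
\|\mathcal Rf\|_\infty\le\|f\|_1,\qquad \|\mathcal Ff\|_1\le\|f\|_1.
\]

Let $x^\circ$ be the square wave equal to $1$ on $[0,L)$. There
\[
\mathcal Rx^\circ(t)=\frac1\mu\left(1-\frac{2e^{-\mu t}}{1+e^{-\mu L}}\right).
\]
This function has slope $1+o(1)$, uniformly, and vanishes at
\[
t^\circ=\frac L2-\frac1\mu\log\cosh\frac{\mu L}2=\frac{L-a}2+o(1).
\]
Put $w^\circ=-\mathcal Rx^\circ$,
$q^\circ=\operatorname{sign}w^\circ=x^\circ(\,\cdot+L-t^\circ)$,
$y^\circ=\mathcal Fq^\circ$ and $z^\circ=\mathcal F\mathcal Rq^\circ$. The
function $\mathcal Rq^\circ$ is positive between its zeros
$2t^\circ-L=-a+o(1)$ and $2t^\circ$. It first rises and then falls, with slopes
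$\pm1+o(1)$. Hence $|z^\circ-\mathcal Rq^\circ|\le2$, and
$z^\circ(t)=t+a-1+o(1)$ for bounded $t$. In particular,
$z^\circ(0)=a-1+o(1)$ and $z^\circ(L-2)=3-a+o(1)$. For small $\mu$ we obtain an
absolute constant $c>0$ such that
\begin{equation}
z^\circ(2k)\ge c\bigl(1+\min(k,N-1-k)\bigr),\qquad 0\le k<N.
\label{eq:margin}
\end{equation}

Let $\mathcal K$ consist of the step functions $x$ in our class that take values
in $[-1,1]$, are constant between releases, and satisfy
$\|x-x^\circ\|_1\le\eta$. This set is finite-dimensional, compact and convex.
For $x\in\mathcal K$, put $w=-\mathcal Rx$, $q=\tanh\lambda w$,
$y=\mathcal Fq$ and $z=\mathcal Ry$. Then $\|w-w^\circ\|_\infty\le\eta$. Since
$|\dot w^\circ|\ge1/2$,
\[
\|z-z^\circ\|_\infty\le\|y-y^\circ\|_1\le\|q-q^\circ\|_1
\le K(\eta+\lambda^{-1}).
\]
For small $\eta$ and large $\lambda$, inequality \eqref{eq:margin} therefore
holds for $z$ with $c/2$ in place of $c$. The step function with values
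$\tanh\lambda z(2k)$ is then within $Ke^{-c\lambda}\le\eta$ of $x^\circ$. This
defines a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it
has a fixed point, which is a solution of period $2L$.

Along this solution,
\begin{gather*}
\int_0^Lxy=\int_0^Ly^\circ+O(\eta+\lambda^{-1}),\\
\int_0^Ly^\circ=2t^\circ-L+2y^\circ(0)=2-a+o(1).
\end{gather*}
By \eqref{eq:memory}, $L\av\Gamma=\mu\int_0^L(|z|+|w|)=2a+o(1)$. Thus
$\av\Gamma$ has order $\mu^{1/2}$, and
\[
\frac\Pi{\av\Gamma}=\frac{2-a}{2a}+O(\eta+\lambda^{-1})+o(1),
\]
with absolute constants. The leading term is $1/6$ for $a=3/2$ and $-1/10$ for
$a=5/2$. Taking $\eta$ small, then $\lambda$ large and $\mu$ small, completes
the proof.
\end{proof}

\end{document}
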